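# Learning How Far to Plan: Near-Tight Regret for Horizon Selection in Few-Shot Meta-RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the planning horizon can be adapted online in the meta-reinforcement learning setting of POMRL (Khetarpal et al., 2022). An agent meets $T$ tasks with $S$ states and similarity radius $\sigma$. In each task it draws $m$ samples per state-action pair and plans exactly in a model shrunk towards earlier tasks. Suppose that the evaluation horizon $H$ satisfies $H\min\{\sigma,1/m\}\gtrsim\log T$ and that $S\gtrsim\log T$. We prove that every learner has worst-case average regret $\Omega(H\min\{1,\sqrt{S/(T\log S)}\})$ against the best fixed discount factor, even if it is shown the true models of all past tasks. With that feedback, a leave-one-out selector matches the bound up to logarithmic factors, against the best time-varying schedule. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time selector has such a guarantee on all instances. Finally, when $H\min\{\sigma,1/m\}\gtrsim\log(mT)$, we construct a stationary task distribution on which shrinking the horizon gives small loss while every increasing schedule loses $\Omega(H)$ per task.

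## 1 Introduction

An agent that plans with an estimated model can benefit from a *guidance* discount factor smaller than the one used to evaluate it (Petrik & Scherrer, 2008; Jiang et al., 2015). Khetarpal et al. (2022) bring this idea to online meta-reinforcement learning (RL). Their algorithm, POMRL, regularizes the model of each task towards the average of the earlier ones. Their bound on its planning loss suggests lengthening the horizon as tasks accumulate.

They propose two increasing schedules and compare them with two benchmarks: the *best fixed* discount factor and the *dynamic best* discount factor for each round. On random MDPs the schedules are competitive with both. They leave the online adaptation of the horizon as an open problem.

Only one scalar has to be tuned, and the reported loss curves are roughly U-shaped. One might therefore expect a few tasks to suffice, however large the MDP is. This leads to our question:

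> *How many tasks does it take to plan as well as POMRL does with its best horizon?*

In the few-shot regime, the worst-case answer is nearly linear in the number of states. Up to logarithms, that many tasks would suffice to compete with the best of all $A^S$ policies. **Our main contributions** are as follows:

- When $S$ and $H\min\{\sigma,1/m\}$ are at least a constant times $\log T$, we prove a lower bound of order $H\min\{1,\sqrt{S/(T\log S)}\}$ on the average regret against the best fixed horizon. It holds for two actions and for learners that may output any policy (Theorem 1).
- When past models are revealed, we give a selector with regret $\tilde O(H\sqrt{S/T})$ against the dynamic best (Theorem 2). A polynomial-time selector with this guarantee would imply $\mathsf{NP}=\mathsf{RP}$ (Theorem 3).
- For $m=1$ we show that meta-learning the model is itself the source of the difficulty. Without it, the dependence on $S$ drops to $\log^2S$ (Proposition 1).
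- When $H\min\{\sigma,1/m\}\gtrsim\log(mT)$, we show that after a short initial phase the best horizon can track any prescribed piecewise-constant schedule with values in $[1/4,3/4]$. In particular, all increasing schedules can fail at once (Theorem 4 and Corollary 1).

To our knowledge, no regret lower bound was known for selecting the guidance discount. Appendix A credits the ideas that we use.

## 2 Preliminaries

**Reinforcement Learning.** An MDP has $S$ states, actions $0,\dots,A-1$ with $A\ge2$, a known reward function with values in $[0,1]$, and a transition kernel $P$. The evaluation discount is $\gamma_{\rm eval}$, and $H=(1-\gamma_{\rm eval})^{-1}$. A policy maps states to actions. We write $\pi^\star_{P,\gamma}$ for the optimal policy at discount $\gamma$, with ties broken towards the smallest action. Planning is exact. The planning loss of a policy is
$$\mathcal L(\pi\mid P)=\|V^\star_{P,\gamma_{\rm eval}}-V^\pi_{P,\gamma_{\rm eval}}\|_\infty\in[0,H].$$

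**Online Meta-Learning with POMRL.** An *instance* consists of the states, actions, rewards and a distribution over kernels with mean $P^o$. It is *$\sigma$-similar*, for $\sigma\in(0,1]$, if $\|P_{s,a}-P^o_{s,a}\|_\infty\le\sigma$ almost surely for all $(s,a)$.

The kernels $P^1,\dots,P^T$ are drawn independently. Batch $t$ contains $m$ independent transitions from $P^t$ for each state-action pair, and $\bar P^t$ is its empirical kernel. POMRL plans in $\hat P^1=\bar P^1$ and, for $t\ge2$, in
$$\hat P^t=\frac{\alpha_t}{t-1}\sum_{j<t}\bar P^j+(1-\alpha_t)\bar P^t,\qquad \alpha_t=\frac1{\sigma^2(1+1/t)m+1}.\tag{1}$$
Its expected loss at task $t$ with guidance discount $\gamma\in[0,\gamma_{\rm eval}]$ is
$$L_t(\gamma)=\mathbb E\,\mathcal L(\pi^\star_{\hat P^t,\gamma}\mid P^t).$$

**Planning with inaccurate models.** Khetarpal et al. (2022) state a bound on the task-averaged loss of the form
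$$\frac{\gamma_{\rm eval}-\gamma}{(1-\gamma_{\rm eval})(1-\gamma)}+\frac{2\gamma S}{(1-\gamma)^2}\,\tilde O\big(\epsilon(m,T,\sigma)\big),\tag{2}$$
where $\epsilon$ decreases with $T$. This motivates increasing horizons. Our proofs do not use (2).

**Regret.** At task $t$, a *learner* sees batches $1,\dots,t$ and the true kernels $P^1,\dots,P^{t-1}$. It then outputs a policy $\pi_t$, possibly at random. A *selector* is a learner of the form $\pi_t=\pi^\star_{\hat P^t,\gamma_t}$. Revealing past kernels lets the learner evaluate every horizon in hindsight. This feedback strengthens our lower bounds and is an assumption of our upper bounds.

We formalize the two benchmarks through expected losses:
$$\mathrm{Reg}^{\rm fix}=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal L(\pi_t\mid P^t)-\inf_\gamma\frac1T\sum_{t=1}^TL_t(\gamma),$$
$$\mathrm{Reg}^{\rm dyn}=\frac1T\sum_{t=1}^T\Big(\mathbb E\,\mathcal L(\pi_t\mid P^t)-\inf_\gamma L_t(\gamma)\Big).$$
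Clearly $\mathrm{Reg}^{\rm fix}\le\mathrm{Reg}^{\rm dyn}\le H$.

## 3 The Price of Selecting the Horizon

We specify the regime in Sec. 3.1, explain the construction in Sec. 3.2 and state the lower bound in Sec. 3.3.

### 3.1 The Few-Shot Regime

We assume that
$$H\min\{\sigma,1/m\}\ge C\log T\tag{3}$$
for a large constant $C$. Thus a batch has fewer samples per pair than the evaluation horizon has steps, and differences between tasks can accumulate over that horizon. The tasks can still be very similar, since (3) allows $\sigma$ of order $\log(T)/H$.

### 3.2 Our Approach

We build an MDP in which the planner extracts $n$ separate bits from $\gamma$ and plays them at $n$ states. This requires exponentially accurate arithmetic, although the planner only has an estimated model. Three ideas make it possible.

**Rare transitions give exact weights.** A transition seen exactly once in earlier tasks, and not in the current one, receives from (1) the probability
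$$\lambda_t=\frac{\alpha_t}{m(t-1)},\tag{4}$$
whatever its true probability is. We let the planner choose among a constant number of copies of a rare, attractive transition. Usually some copy has been seen once and none twice. The planner then averages two values with the exact weight $\lambda_t$.

**Differences of values can be error-corrected.** These averages, together with the maximum in the Bellman equation, implement sums, maxima and minima of value differences. Each gate fails with a small constant probability. We keep $O(\log n)$ copies of each quantity and take medians, following von Neumann (1956). This restores the exact result in most copies, so $O(n\log n)$ states suffice to extract $n$ bits.

**The consequences of a decision can be hidden.** In each task, one of the $n$ decisions leads either to safety or to a trap. The safe action is the parity of $O(\log T)$ slow transitions, so the current batch almost never reveals it. The value of the trap has a double zero at $\gamma=1/2$. Near that point, estimation errors about the trap are too small to override the extracted bits, yet falling into it costs $\Omega(H)$ at evaluation.

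### 3.3 Average Regret Lower Bound

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $A\ge2$, $m\ge1$, $T\ge C$ and $S\ge C\log T$, and assume (3). For every learner there is a $\sigma$-similar instance with $S$ states and $A$ actions on which*
$$\mathrm{Reg}^{\rm fix}\ \ge\ cH\min\left\{1,\sqrt{\frac{S}{T\log S}}\right\}.$$

The proof is in Appendices B and C. Under the hypotheses of the theorem there are two cases.

**When $T\le S/\log S$, the regret is a constant fraction of the value range.** One discount factor, used on all tasks, beats the learner by $\Omega(H)$ per task.

**When $T>S/\log S$, one scalar costs as much as a policy.** Exponential weights over all $A^S$ policies have average regret $O(H\sqrt{S\log A/T})$ against the best fixed policy. Up to logarithms, competing with the best horizon is no cheaper.

**Remark 1** (Role of the mixing rate). The proof only needs $\lambda_t$ to be deterministic, positive and at most $1/2$ for $t\ge3$. Theorem 1 therefore holds for every deterministic sequence $\alpha_t\in(0,1]$, including plain aggregation.

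## 4 Adapting the Horizon On-The-Fly

The loss curves of POMRL are dependent across tasks, and their law changes with $t$. We restore symmetry by replaying each earlier task as if it had arrived last. For $t\ge2$ and $j\le t$, define
$$\hat P^{t,j}=\frac{\alpha_t}{t-1}\sum_{k\le t,\ k\ne j}\bar P^k+(1-\alpha_t)\bar P^j,\qquad f_{t,j}(\gamma)=\frac1H\,\mathcal L(\pi^\star_{\hat P^{t,j},\gamma}\mid P^j).$$
Note that $\hat P^{t,t}=\hat P^t$.

The *switch points* of a kernel $P$ are $0$, $\gamma_{\rm eval}$, and the points between them at which $\gamma\mapsto\pi^\star_{P,\gamma}$ is not locally constant. There are at most $B=2S^2A^{S+1}$ of them (Lemma 6).

> **Algorithm 1: Leave-one-out horizon selection**
>
> Set $\gamma_1=0$. For each task $t=2,\dots,T$:
> 1. Collect the switch points of $\hat P^{t,1},\dots,\hat P^{t,t}$. Add the midpoints of consecutive points and call the result $\Gamma_t$.
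> 2. Set $\beta_t=\sqrt{\log(2TB)/t}$.
> 3. Draw $\gamma_t\in\Gamma_t$ with probability proportional to $\exp(-\beta_t\sum_{j<t}f_{t,j}(\gamma))$.
> 4. Output $\pi^\star_{\hat P^t,\gamma_t}$.

**Theorem 2.** *On every instance, Algorithm 1, which uses the revealed kernels of past tasks, satisfies*
$$\mathrm{Reg}^{\rm dyn}\le 6H\sqrt{\frac{\log(4TS^2A^{S+1})}{T}}.$$

The proof is in Appendix D. Under the hypotheses of Theorem 1, the minimax regret against either benchmark therefore lies between constant multiples of
$$H\min\left\{1,\sqrt{\frac S{T\log S}}\right\}\qquad\text{and}\qquad H\min\left\{1,\sqrt{\frac{S\log A}T}\right\}.$$

**What changes without meta-learning?** With one sample per pair, the unregularized model is deterministic and has far fewer switch points.

**Proposition 1.** *Let $m=1$, and replace $\alpha_t$ by $0$ in (1) and in the benchmarks. With a suitable smaller $B$, Algorithm 1 has*
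$$\mathrm{Reg}^{\rm dyn}=O\Big(H\sqrt{(\log^2S+\log(AT))/T}\Big).$$

Theorem 1 includes $m=1$. In that case, pooling data across tasks raises the cost of tuning the horizon from polylogarithmic to nearly linear in $S$.

**Can the selector be efficient?** The grid $\Gamma_t$ can be exponentially large. Call a selector *efficient* if it outputs rational discount factors in time polynomial in $T$, $H$ and the bit length of its input.

**Theorem 3.** *Suppose that, for some constant $d\ge1$, an efficient selector guarantees $\mathrm{Reg}^{\rm fix}\le H(SA)^dT^{-1/d}$ for all parameter values and all $\sigma$-similar instances with rational data. Then $\mathsf{NP}=\mathsf{RP}$.*

The proof is in Appendix E.

## 5 Must the Planning Horizon Increase?

The minimizer of an upper bound such as (2) need not follow the minimizer of the loss. The next result shows that the latter can be prescribed, although the tasks are i.i.d.

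**Theorem 4.** *Fix $J\ge1$, $\eta\in(0,1/10)$ and $g_1,\dots,g_J\in[1/4,3/4]$, and put $g(t)=g_{\lceil Jt/T\rceil}$. There is $C=C(J,\eta)$ such that the following holds whenever $T\ge C$ and $H\min\{\sigma,1/m\}\ge C\log(mT)$. There are a $\sigma$-similar instance with two actions and at most $C\log(mT)$ states, and a number $\Delta\in[H/400,H/8]$, such that for every $t\ge\eta T+1$,*
$$L_t(g(t))\le\eta\Delta,\qquad L_t(\gamma)\ge(\tfrac12-\eta)\Delta\quad\text{whenever }|\gamma-g(t)|\ge\eta.$$
*Moreover, $L_t(\gamma)\le2\Delta$ for all $t$ and $\gamma$.*

**Corollary 1.** *Let $\eta\le1/50$, and assume the conditions of Theorem 4 with $J=10$. On some $\sigma$-similar instance, a nonincreasing schedule has average loss at most $\eta H$, while every deterministic nondecreasing schedule in $[0,\gamma_{\rm eval}]$ has average loss at least $H/1000$.*

Both proofs are in Appendix F. The corollary covers increasing schedules chosen with full knowledge of the task distribution. Hence no choice of growth rate gives a general no-regret guarantee against the dynamic best.

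## 6 Discussion and Future Work

We determined, up to logarithms, the minimax regret of horizon selection for POMRL in the few-shot regime with revealed past models. Task similarity alone makes the best horizon neither easy to learn nor increasing. An explanation of the experiments of Khetarpal et al. (2022) must use further properties of their random MDPs.

**Worst-case instances:** Our instances depend on $T$, have large constants and rely on exact planning. The good discount factors in Theorem 1 need many bits. This is unavoidable, because exponential weights compete with any fixed grid of $N$ values at rate $O(H\sqrt{\log N/T})$. The discount factors in Corollary 1, by contrast, are $0.70,0.65,\dots,0.25$.

**Weaker feedback:** The lower bounds also hold when only batches are observed. We do not claim that Theorem 2 does.

**Remaining gaps:** A factor $\sqrt{\log S\log A}$ separates Theorems 1 and 2. We also do not treat the data-dependent mixing rates of ada-POMRL.

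## A Additional Related Work

**Discount factors.** Jiang et al. (2015, 2016), Amit et al. (2020) and Lefebvre & Durand (2025) analyze the effect of a given guidance discount. They do not bound the regret of choosing it. The partition of discount factors into optimality regions goes back to Smallwood (1966). Grand-Clément & Petrik (2023) show that an optimal policy can disappear and return as the discount grows.

**Hyperparameter tuning.** For i.i.d. loss curves with $N$ constant pieces, the pseudo-dimension is $O(\log N)$ (Balcan, 2020, Lemma 2.3). Balcan et al. (2017) show that a single clustering parameter can have pseudo-dimension linear in the instance size, which is the closest precedent for Theorem 1. Le et al. (2026) and Sharma (2026) give lower bounds for other tuning problems. Such constructions specify the algorithm's input exactly. Here the input is the random estimate (1), and the same discount must encode the same decisions across sampling outcomes and across rounds.

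**Techniques.** The following ingredients are borrowed:

- iterating the tent map (see Telgarsky, 2016);
- writing a piecewise-linear circuit as a difference of convex ones (see Zhang et al., 2018);
- restoring signals by randomly wired majorities (von Neumann, 1956);
- doubling path lengths in parametric problems (Gusfield, 1980);
- parity secret sharing and Assouad's hypercube argument.

The analysis of Algorithm 1 uses standard leave-one-out and exchangeable-prior arguments (Haussler et al., 1994; Catoni, 2007). See Høgsgaard et al. (2026) and Gao & Qian (2026) for recent results of that kind. The main new ingredient is the exact, fault-tolerant simulation of circuits inside POMRL's estimated model.

## B Circuits Inside the Estimated Model

### B.1 Conventions

We subtract $1/2$ from all rewards, which changes neither policies nor losses. Rewards are zero unless specified. We use actions $0$ and $1$, which have the same effect unless specified. The state $\circ$ is absorbing with reward zero. Transitions that are deterministic and common to all tasks are estimated exactly.

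The construction has parameters $\tau\in(0,1)$ and $K=2^h$, where $h$ is a positive multiple of $3$. We assume $T\ge\max\{K,2/\tau\}$. Task $t$ is *late* if $t\ge\tau T+1$, so late tasks have $t\ge3$. From (1) and (4),
$$1/\lambda_t=m\big[(t-1)+\sigma^2m(t-1/t)\big],\qquad\text{so}\qquad\frac1{2m^2T}\le\lambda_t\le\frac12\quad(3\le t\le T).\tag{5}$$

Fix a late task $t$ and $\gamma\in(0,\gamma_{\rm eval}]$. Write $\lambda=\lambda_t$, and let $\hat V,\hat Q$ be the optimal value functions of $\hat P^t$ at discount $\gamma$.

### B.2 Mixers

Let $q=K^{-2/3}/(mT)\le1/4$. For states $u,u'$ and $b\ge0$, the *mixer* $\mathrm{Mix}_b(u,u')$ consists of $K+1$ new states, identical in all tasks:

- A *plain relay* pays $0$ and moves to $u$.
- A *bonus relay* pays $b$ and moves to $u'$.
- A complete binary tree has $h$ levels, and the two actions move to the two children. Each of the $K$ state-action pairs on the last level moves to the bonus relay with probability $q$, and otherwise to the plain relay.

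We identify a mixer with its root. A *hit* is a sampled move to the bonus relay. The mixer is *healthy* at task $t$ if batch $t$ has no hit and the largest number of hits of any one pair in batches $1,\dots,t-1$ is exactly one.

**Lemma 1.** *At a late task, each mixer is unhealthy with probability at most $2/(\tau K^{1/3})$. These events are independent across mixers and independent of $P^1,\dots,P^T$. If the mixer is healthy and $b\ge\gamma(\hat V(u)-\hat V(u'))$, then*
$$\hat V(\mathrm{Mix}_b(u,u'))=\gamma^h\lambda b+\gamma^{h+1}\big[(1-\lambda)\hat V(u)+\lambda\hat V(u')\big].\tag{6}$$

*Proof.* There are three ways to be unhealthy:

- No earlier hit occurs, with probability at most $e^{-Kqm\tau T}\le1/(\tau K^{1/3})$.
- Some pair has two earlier hits, with probability at most $K(mTq)^2/2=K^{-1/3}/2$.
- Batch $t$ has a hit, with probability at most $Kmq=K^{1/3}/T\le K^{-1/3}/2$.

Adding these gives the bound. Independence holds because different mixers use different rows, and these rows do not depend on the task.

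In a healthy mixer, each last-level pair has estimated bonus probability $0$ or $\lambda$, and at least one has $\lambda$. The condition on $b$ says that the bonus relay is worth at least as much as the plain relay. Moving to a pair with probability $\lambda$ is therefore optimal. The relays are reached at time $h$, which gives (6). ∎

### B.3 Circuits

A *circuit* has nodes in layers $0,\dots,D$. A node in layer $0$ is an input, equal either to $\lambda$ or to $c_0+c_1\gamma$ with $|c_0|,|c_1|\le1$. Every other node applies a gate $\pm x\pm x'$ or $\pm\max\{\pm x,\pm x'\}$ to two nodes of the preceding layer, which may coincide. These gates include minimum, absolute value and copying. Put
$$\kappa=\frac{6^{-D}}{2T},\qquad W_\ell=2\kappa6^\ell,\qquad G=\gamma^{2h+3}\lambda(1-\lambda),$$
so that $W_D=1/T$.

**Lemma 2.** *Each node $v$ in layer $\ell$ can be represented by two states $v^+,v^-$, using $O(K)$ new states and at most nine new mixers. The construction does not depend on $t$ or $\gamma$, and has the following properties.*

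1. *Every path from $v^\pm$ ends in $\circ$, and its absolute rewards sum to at most $W_\ell$.*
2. *Define*
$$\mathrm{sig}(v)=\frac{\hat V(v^+)-\hat V(v^-)}{\kappa\gamma^hG^\ell}.$$
*If the mixers of $v$ are healthy, then $\mathrm{sig}(v)$ equals the input when $\ell=0$, and otherwise equals the gate applied to the signals of its parents. This holds whether or not other mixers are healthy.*

*Proof.* For an input take $v^-=\circ$. For $c_0+c_1\gamma$, let $v^+$ start a deterministic path to $\circ$ that pays $\kappa c_0$ at time $h$ and $\kappa c_1$ at time $h+1$. For $\lambda$, let $v^+=\mathrm{Mix}_\kappa(\circ,\circ)$. Both properties hold.

Suppose layer $\ell$ is built, and write $W=W_\ell$. For two of its representing states $u,u'$, define
$$\mathrm{Sum}(u,u')=\mathrm{Mix}_{4W}\big(\mathrm{Mix}_W(\circ,u),\ \mathrm{Mix}_W(u',\circ)\big).$$
By property 1, $|\hat V(u)|,|\hat V(u')|\le W$, and the inner mixers have values in $[-2W,2W]$. So all three mixers meet the condition on $b$ in Lemma 1. Absolute rewards along a path sum to at most $6W=W_{\ell+1}$.

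If the three mixers are healthy, (6) gives
$$\gamma\,\hat V(\mathrm{Sum}(u,u'))=G\big(\hat V(u)+\hat V(u')\big)+\lambda W(4\gamma^{h+1}+\gamma^{2h+2}).\tag{7}$$
The last term does not depend on $u,u'$.

Let $v$ have parents $x$ and $\tilde x$.

- For the gate $x+\tilde x$, let $v^+$ move to $\mathrm{Sum}(x^+,\tilde x^+)$, and let $v^-$ move to $\mathrm{Sum}(x^-,\tilde x^-)$.
- For the gate $\max\{x,\tilde x\}$, let the two actions of $v^+$ move to $\mathrm{Sum}(x^+,\tilde x^-)$ and $\mathrm{Sum}(x^-,\tilde x^+)$. Let $v^-$ move to $\mathrm{Sum}(x^-,\tilde x^-)$.

In both cases the last term of (7) cancels. Thus $\hat V(v^+)-\hat V(v^-)$ is $G$ times the gate applied to the parents' differences. A minus sign is implemented by exchanging the roles of the two states of a node. All gates are positively homogeneous, so property 2 follows. ∎

### B.4 Tasks

Choose output nodes $v_1,\dots,v_n$, in layers $\ell_1,\dots,\ell_n$, and an integer $r\ge1$. Put $p=\min\{\sigma,1/(8m)\}$ and assume
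$$H\ge h+3,\qquad p(H-1)\ge r+1.\tag{8}$$
A task is described by an *index* $i\in\{1,\dots,n\}$ and a *key* $\xi\in\{0,1\}^r$. Its *label* is $y=\xi_1\oplus\dots\oplus\xi_r$. We add the following states.

- **Trap.** The state $\bot$ starts a deterministic path of three states with rewards $-1/8$, $3/8$, $-1/8$. The last state is absorbing. The value of $\bot$ is $-\psi(\gamma)$, where
$$\psi(\gamma)=\frac{(2\gamma-1)^2}{8(1-\gamma)}.$$
- **Ladder.** For $1\le j\le r$, rung $j$ has states $(j,0)$ and $(j,1)$. State $(j,a)$ moves to $(j+1,a\oplus\xi_j)$ with probability $p$, and otherwise stays. Here $(r+1,0)=\circ$ and $(r+1,1)=\bot$.
- **Waiting states.** For $a\in\{0,1\}$, the state $z_{i,a}$ moves to $(1,a)$ with probability $p$, and otherwise stays. For $k\ne i$, the state $z_{k,a}$ is absorbing.
- **Decision states.** At $s_k$, action $1$ moves to $\mathrm{Mix}_{1/T}(z_{k,1},v_k^+)$, and action $0$ moves to $\mathrm{Mix}_{1/T}(z_{k,0},v_k^-)$.

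All rewards lie in $(-1/2,1/2)$. Across tasks, every transition probability ranges over an interval of length at most $p\le\sigma$. Hence every distribution of $(i,\xi)$ gives a $\sigma$-similar instance.

To obtain more states, add absorbing ones. To obtain more actions, let each extra action pay $-1/2$ and move to a new absorbing state that pays $-1/2$. The planner never chooses an extra action, and the values above are unchanged.

**Lemma 3** (True loss). *There is $\Delta\in[H/400,H/8]$ such that, in every task, each policy that uses only actions $0$ and $1$ satisfies*
$$\big|\mathcal L(\pi\mid P)-\Delta\mathbf 1\{\pi(s_i)\ne y\}\big|\le4/T.$$
*The resulting lower bound on $\mathcal L$ holds for all policies.*

*Proof.* Set all rewards in the circuit and the mixers to zero. This changes every value by at most $2/T$, and every loss by at most $4/T$.

Now the choice between actions $0$ and $1$ matters only at $s_i$, and no transition enters $s_i$. From $z_{i,a}$ the ladder ends at $\circ$ if $a=y$, and at $\bot$ otherwise. Each of the $r+1$ geometric waits multiplies the value by
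$$\phi=\frac{\gamma_{\rm eval}\,p}{1-\gamma_{\rm eval}(1-p)}=\Big(1+\frac1{p(H-1)}\Big)^{-1}.$$
So action $y$ has value $0$, and action $1-y$ has value $-\Delta$, where
$$\Delta=\gamma_{\rm eval}^{h+2}(1-q)\,\phi^{r+1}\psi(\gamma_{\rm eval}).$$
By (8), both $\gamma_{\rm eval}^{h+2}$ and $\phi^{r+1}$ are at least $1/e$, and $H/32\le\psi(\gamma_{\rm eval})\le H/8$. Together with $q\le1/4$, this gives the range of $\Delta$.

For a general policy, use $V^\pi(s_i)\le Q^\star(s_i,\pi(s_i))$. An extra action has value $-H/2\le-\Delta$. ∎

**Lemma 4** (The planner's decision). *Put $Z_k=\hat V(z_{k,1})-\hat V(z_{k,0})$. Then $|Z_k|\le\gamma^{r+1}\psi(\gamma)$. If both mixers of $s_k$ are healthy, the planner chooses action $1$ at $s_k$ exactly when*
$$(1-\lambda)Z_k+\lambda\kappa\gamma^hG^{\ell_k}\,\mathrm{sig}(v_k)>0.\tag{9}$$
*For $\gamma\in[1/4,3/4]$, the coefficient of $\mathrm{sig}(v_k)$ is at least*
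$$\omega:=\kappa\Big(\frac{4^{-2h-4}}{2m^2T}\Big)^{D+1}.$$

*Proof.* In the estimated model, a path from $z_{k,a}$ receives no reward before $\bot$ and needs at least $r+1$ steps to reach it. Hence $-\gamma^{r+1}\psi(\gamma)\le\hat V(z_{k,a})\le0$.

Since also $|\hat V(v_k^\pm)|\le1/T$, formula (6) applies to both mixers. It shows that $\hat Q(s_k,1)-\hat Q(s_k,0)$ is $\gamma^{h+2}$ times the left side of (9). Finally, both $\lambda\gamma^h$ and $G$ lie between $4^{-2h-4}\lambda$ and $1$, so (5) gives the last claim. ∎

**Lemma 5** (Hidden label). *Suppose that, given $(i,y)$, the key is uniform among strings of parity $y$. Let $E$ be the event that the batch contains a move out of every rung. Then $\mathbb P(E)\le2^{-r}$, and $E$ is independent of $(i,y)$. Given $E^c$ and $(i,y)$, the law of the batch does not depend on $y$.*

*Proof.* The pattern recording which ladder samples move consists of independent Bernoulli$(p)$ variables, independent of $(i,\xi)$. A rung has $4m$ samples, so it shows a move with probability at most $4mp\le1/2$. This proves the first two claims.

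Given a pattern outside $E$, the batch depends on the key only through a proper subset of its coordinates. These coordinates are uniform for either parity. ∎

## C Proof of Theorem 1

Take $\tau=1/10$ and $r=\lceil\log_2T\rceil$. Choose an absolute constant $h$ for which the failure probability in Lemma 1 is at most $10^{-4}$. For large $C$, the assumptions of Appendix B hold, and at most $0.11T$ tasks are not late. The integer $n\le T$ is chosen at the end.

**Encoding $n$ bits in one number.** For $\theta\in\{0,1\}^n$, define
$$x_{n+1}=0,\qquad x_k=(2\theta_k-1)\frac{1+x_{k+1}}2\quad(k=n,\dots,1).$$
Backward induction gives $|x_k|\le1-2^{-(n+1-k)}$. Therefore, for $k\le n$,
$$x_{k+1}=2|x_k|-1,\qquad |x_k|\ge2^{-n},\qquad x_k>0\iff\theta_k=1.\tag{10}$$

**The circuit.** Let $D=6(n-1)$, which determines $\omega$. Put
$$\rho=\omega2^{-n}/4,\qquad\gamma_\theta=\tfrac12+\rho x_1\in[1/4,3/4].$$
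The circuit has $n$ stages, each with $w=\lceil200\log(100n)\rceil$ *cells*. A cell outputs a pair of nodes.

Cells in stage $1$ are the input pair $(\gamma-1/2,\rho)$. A cell in a later stage has three parents in the preceding stage, with repetition allowed. It computes the coordinatewise median $(x,x')$ of their pairs and outputs $(2|x|-x',x')$.

The median of $a,b,c$ is $\max\{\min(a,b),\min(\max(a,b),c)\}$. Including copies, each median takes three layers and six nodes, and so does the final map. A cell thus takes six layers, 18 nodes and at most 162 mixers. Let $v_k$ be the first output node of the first cell in stage $k$.

**Choosing the wiring.** A cell is *faulty* if one of its mixers is unhealthy. At a late task, cells are faulty independently, each with probability at most $0.02$. Call the cells of stage $1$ *good*. A later cell is good if it is not faulty and at least two of its parents, counted with multiplicity, are good. All other cells are *bad*.

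At $\gamma=\gamma_\theta$, every good cell in stage $k$ has signals exactly $(\rho x_k,\rho)$. This follows by induction from Lemma 2 and (10), because two equal arguments determine a median.

Suppose first that faults have probability exactly $0.02$, and that all parents are chosen independently and uniformly. Condition on the stages up to $k$, and suppose that at most a fraction $0.1$ of stage $k$ is bad. Then the cells in stage $k+1$ are bad independently, each with probability at most
$$0.02+3(0.1)^2=0.05.$$
By Hoeffding's inequality, their bad fraction exceeds $0.1$ with probability at most $e^{-w/200}\le1/(100n)$. A union bound over stages shows that the first cell of any given stage is bad with probability at most $0.06$.

Hence some fixed wiring makes the average of these $n$ probabilities at most $0.06$. Fix it. Removing faults cannot make a good cell bad, so the same bound holds at every late task. The wiring depends on neither $t$ nor $\theta$.

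**The task distributions.** Let $\varepsilon=\frac1{30}\sqrt{n/T}$. In instance $\theta$:

- the index $i_t$ is uniform;
- the label $y_t$ equals $\theta_{i_t}$ with probability $1/2+\varepsilon$;
- the key is uniform among strings of parity $y_t$.

These instances share their states, actions and rewards.

Fix $\theta$. Let $a_t\in\{0,1\}$ be any function of the earlier tasks, batches $1,\dots,t$, the index $i_t$ and independent randomness. Let $E_t$ be the event of Lemma 5 for batch $t$. Given $E_t^c$, the bit $y_t\oplus\theta_{i_t}$ is independent of $(a_t,i_t)$ and equals $1$ with probability $1/2-\varepsilon$. So the two variables
$$\mathbf 1\{a_t\ne y_t\}\qquad\text{and}\qquad\tfrac12-\varepsilon+2\varepsilon\mathbf 1\{a_t\ne\theta_{i_t}\}$$
have the same expectation given $E_t^c$. Both lie in $[0,1]$, and $\mathbb P(E_t)\le1/T$. Therefore
$$\Big|\mathbb P(a_t\ne y_t)-\big(\tfrac12-\varepsilon\big)-2\varepsilon\,\mathbb P(a_t\ne\theta_{i_t})\Big|\le\frac1T.\tag{11}$$

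**The fixed horizon.** At $\gamma_\theta$, Lemma 4 gives $|Z_k|\le\psi(\gamma_\theta)\le2\rho^2$. Suppose that the first cell of stage $k$ is good and both mixers of $s_k$ are healthy. Then the second term of (9) has the sign of $x_k$, and its magnitude is at least $\omega\rho2^{-n}=4\rho^2$. So the planner plays $\theta_k$ at $s_k$.

Let $a_t^\star=\pi^\star_{\hat P^t,\gamma_\theta}(s_{i_t})$. The index $i_t$ is uniform and independent of the health of the mixers. At each late task, it follows that $\mathbb P(a_t^\star\ne\theta_{i_t})\le0.06+2\cdot10^{-4}\le0.07$. Including the other tasks,
$$\frac1T\sum_{t}\mathbb P(a_t^\star\ne\theta_{i_t})\le0.18\qquad\text{for every }\theta.\tag{12}$$

**The learner.** Put $a_t=\mathbf 1\{\pi_t(s_{i_t})=1\}$. If $a_t\ne y_t$, then $\pi_t(s_{i_t})\ne y_t$.

Consider two vectors $\theta$ that differ only in coordinate $k$. The earlier tasks and batches depend on $\theta$ only through the pairs $(i_j,y_j)$. The KL divergence between their two laws is therefore at most
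$$\frac Tn\cdot2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{16T\varepsilon^2}n=\frac{16}{900}.$$
By Pinsker's inequality, the total variation distance is below $0.1$.

Given $i_t=k$ and $E_t^c$, batch $t$ is independent of the past, and its law does not depend on $\theta$, by Lemma 5. Thus the conditional probability that $a_t\ne\theta_k$, averaged over the two vectors, is at least $0.45$. For uniformly random $\theta$ we obtain
$$\mathbb P(a_t\ne\theta_{i_t})\ge0.45(1-1/T)\ge0.44.\tag{13}$$

**Combining all bounds.** Apply Lemma 3 and (11) to both $a_t$ and $a_t^\star$, and use (12) and (13). The average of $\mathrm{Reg}^{\rm fix}$ over $\theta$ is at least
$$\Delta\Big(2\varepsilon(0.44-0.18)-\frac2T\Big)-\frac8T\ \ge\ \frac{\Delta\varepsilon}4.$$
The last inequality holds for $T\ge C$, because $\varepsilon\ge1/(30\sqrt T)$ and $\Delta\ge H/400\ge1/100$. Some $\theta$ attains at least this average.

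The instance has $O(n\log(2n))+2r$ states. Since $S\ge C\log T$ and $T\ge C$, we can take
$$n=\min\{T,\lfloor c'S/\log S\rfloor\}\ge1$$
for a small absolute constant $c'$, and pad to $S$ states and $A$ actions. Substituting for $\varepsilon$ and $\Delta$ proves the theorem. ∎

## D Proofs of Theorem 2 and Proposition 1

**Lemma 6.** *Every kernel has at most $2S^2A^{S+1}$ switch points. A deterministic kernel has at most $\exp(O(\log^2S+\log A))$.*

*Proof.* For a policy $\pi$ and a pair $(s,a)$, Cramer's rule shows that
$$\det(I-\gamma P^\pi)\,\big(Q^\pi_{P,\gamma}(s,a)-V^\pi_{P,\gamma}(s)\big)$$
is a polynomial in $\gamma$ of degree at most $S$. The determinant is positive on $[0,1)$. A policy is optimal exactly when all its advantages are nonpositive, and the optimal actions are then those with zero advantage. So the signs of these $SA^{S+1}$ polynomials determine $\pi^\star_{P,\gamma}$. Counting the roots of the nonzero polynomials, and the two endpoints, gives the first bound.

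For a deterministic kernel, let $U_\ell(s,s')$ be the largest discounted reward of an $\ell$-step walk from $s$ to $s'$. Terms for which no walk exists are omitted. For $\ell\le1$, this is constant in $\gamma$. In general,
$$U_\ell(s,s')=\max_u\big\{U_{\lfloor\ell/2\rfloor}(s,u)+\gamma^{\lfloor\ell/2\rfloor}U_{\lceil\ell/2\rceil}(u,s')\big\}.$$

Suppose that all $U_\ell$ with $\ell\le\min\{2^j,S\}$ are polynomials on some interval. Cut it at the roots of the nonzero differences between competing terms in this recursion, for all $\ell\le\min\{2^{j+1},S\}$. There are $S^{O(1)}$ differences, each of degree at most $S$. We get $S^{O(1)}$ intervals on which the same property holds for $j+1$. After $\lceil\log_2S\rceil$ rounds there are $S^{O(\log S)}$ intervals.

A stationary policy follows a path into a cycle, so
$$V^\star(s)=\max_{u,\ 0\le k<S,\ 1\le\ell\le S}\Big\{U_k(s,u)+\frac{\gamma^kU_\ell(u,u)}{1-\gamma^\ell}\Big\}.$$
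One more round of cuts makes every $V^\star(s)$ a rational function of degree $O(S)$. A final round fixes all comparisons between action values. These two rounds multiply the count by $(SA)^{O(1)}$. ∎

*Proof of Theorem 2.* We show that the regret at task $t$ is at most $3H\beta_t$. This is trivial if $\beta_t>1$, which includes $t=1$. Otherwise write $\beta=\beta_t$, $f_j=f_{t,j}$ and $F=\sum_{j\le t}f_j$.

The set $\Gamma_t$ has at most $2TB$ points. It contains a minimizer of $F$ on $[0,\gamma_{\rm eval}]$, because $F$ is constant between consecutive switch points. On $\Gamma_t$, define the distributions
$$\nu\propto e^{-\beta F},\qquad\nu_{-j}\propto e^{-\beta(F-f_j)}.$$
The algorithm samples from $\nu_{-t}$.

Permuting the first $t$ tasks, together with their batches, fixes $\Gamma_t$ and permutes the functions $f_j$. The tasks are i.i.d., so
$$\frac1H\,\mathbb E\,\mathcal L(\pi_t\mid P^t)=\mathbb E\langle\nu_{-t},f_t\rangle=\frac1t\sum_{j\le t}\mathbb E\langle\nu_{-j},f_j\rangle.$$

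Since $0\le f_j\le1$, we have $\nu_{-j}=\nu e^{\beta f_j}/\langle\nu,e^{\beta f_j}\rangle\le e^\beta\nu$. For $\beta\le1$ this gives
$$\langle\nu_{-j},f_j\rangle\le\langle\nu,f_j\rangle+2\beta.$$
Writing $\mathrm{Ent}$ for Shannon entropy, we also have
$$\beta\langle\nu,F\rangle=\mathrm{Ent}(\nu)-\log\sum_{\gamma\in\Gamma_t}e^{-\beta F(\gamma)}\le\log(2TB)+\beta\min F.$$
Finally, exchangeability gives $\mathbb E\min F\le\inf_\gamma\mathbb EF(\gamma)=t\inf_\gamma L_t(\gamma)/H$. Together,
$$\mathbb E\,\mathcal L(\pi_t\mid P^t)-\inf_\gamma L_t(\gamma)\le H\Big(\frac{\log(2TB)}{\beta t}+2\beta\Big)=3H\beta.$$
Averaging over $t$ gives $\mathrm{Reg}^{\rm dyn}\le6H\sqrt{\log(2TB)/T}$. ∎

*Proof of Proposition 1.* Every $\hat P^{t,j}=\bar P^j$ is deterministic. Repeat the preceding proof with the second bound of Lemma 6 as $B$. ∎

## E Proof of Theorem 3

Let $\Phi$ be a 3-CNF formula. Build a polynomial-size circuit that computes
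$$X_1=\gamma-\tfrac12,\qquad X_{k+1}=2|X_k|-\tfrac14,\qquad F(\gamma)=\min_{\text{clauses}}\ \max_{\text{literals}}(\pm X_k),$$
where the sign is that of the literal.

If $F(\gamma)>0$, then setting variable $k$ to true exactly when $X_k>0$ satisfies $\Phi$. Conversely, if $\theta$ satisfies $\Phi$, then (10) shows that $F(\gamma_\theta)>0$ at $\gamma_\theta=1/2+x_1/4$.

Apply Appendix B with the single output $F$ and $\tau=1/10$. Take $K$ polynomially large, so that at each late task all mixers are healthy with probability at least $0.99$. Let $T\ge\max\{K,400\}$ be a power of two, and set
$$m=1,\qquad r=1,\qquad\sigma=p=T^{-2},\qquad H=2T^2+1.$$
Then (8) holds. Every task has key and label $1$.

The number of states is polynomial in the size of $\Phi$ and does not depend on $T$. We can therefore choose a polynomially large $T$ with
$$H(SA)^dT^{-1/d}+8/T\le H/4000\le\Delta/10.$$
All rewards are rationals of polynomial length, and all transition probabilities are dyadic. Thus we can simulate the selector in randomized polynomial time. Accept if $F(\gamma_t)>0$ for some $t$. An unsatisfiable formula is never accepted.

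Suppose that $\Phi$ is satisfiable, and draw $t$ uniformly. Call task $t$ *clean* if it is late, all mixers are healthy, and no batch shows a move out of a waiting state. It fails to be clean with probability at most $0.11+0.01+4/T\le0.13$.

At a clean task, $Z_1=0$ for every discount. At $\gamma=0$ the two actions tie and action $0$ is chosen. By (9), the planner therefore chooses the safe action $1$ exactly when $\gamma>0$ and $F(\gamma)>0$.

So $\gamma_\theta$ errs with probability at most $0.13$. By Lemma 3 and the regret guarantee, the selector errs with probability at most $0.23$. With probability at least $0.64$, the task is clean and the selector is right, which forces $F(\gamma_t)>0$. Hence 3-SAT is in $\mathsf{RP}$. ∎

## F Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The circuit recovers the task number from $\lambda_t$. Put $\zeta=(2m^2T)^{-2}$. By (5), $1/\lambda_t$ increases by at least one at each step and is at most $2m^2T$. Hence $\lambda_t-\lambda_{t+1}\ge\zeta$ for $3\le t<T$.

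For each $j$, take the smallest interval containing $\{\lambda_t:t\ge3,\ \lceil Jt/T\rceil=j\}$. Widen it by $\zeta/2$ on each side, and call the result $[l_j,u_j]$. Define
$$F(\gamma,\lambda)=\max_{j\le J}\ \min\{\gamma-g_j+\eta,\ g_j+\eta-\gamma,\ \lambda-l_j,\ u_j-\lambda\}.$$
This is a circuit whose size and depth depend only on $J$. For large $T$ and all $t\ge3$,
$$F(g(t),\lambda_t)\ge\zeta/2,\qquad F(\gamma,\lambda_t)\le0\quad\text{if }|\gamma-g(t)|\ge\eta.\tag{14}$$

**Parameters.** Apply Appendix B with the single output $F$ and $\tau=\eta$. Keys are uniform among strings of parity $1$, so action $1$ is always safe. Choose $h=h(J,\eta)$ so that, at each late task, all mixers are healthy with probability at least $1-\eta/4$.

Then $\omega\zeta\ge(mT)^{-C'}$ for some $C'=C'(J,\eta)$. We can therefore choose $r=O_{J,\eta}(\log(mT))$ with
$$(3/4)^r<\omega\zeta/2,\qquad T2^{-r}\le\eta/4.$$
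For large $C$, the assumptions of Appendix B hold, there are at most $C\log(mT)$ states, and $4/T\le\eta\Delta/4$. Lemma 3 then gives $L_t(\gamma)\le2\Delta$ for all $t$ and $\gamma$. Now let $t$ be late.

**At the prescribed discount.** For $\gamma=g(t)$, Lemma 4 gives $|Z_1|\le(3/4)^r<\omega\zeta/2$. If all mixers are healthy, (9) and (14) show that the planner chooses action $1$. Hence
$$L_t(g(t))\le\eta\Delta/4+4/T\le\eta\Delta.$$

**Away from it.** Let $|\gamma-g(t)|\ge\eta$. If $\gamma=0$, the two actions tie and the planner always chooses action $0$. If $\gamma>0$, then by (9) and (14) it chooses action $0$ whenever all mixers are healthy and $Z_1\le0$.

To bound $\mathbb P(Z_1\le0)$, consider keys that are uniform on all of $\{0,1\}^r$. The variable $Z_1$ depends only on the samples from the waiting states and the ladder. Exchange the names of $z_{1,0}$ and $z_{1,1}$, and also those of $(1,0)$ and $(1,1)$. This amounts to flipping $\xi_1$ in every task, so it preserves the law of those samples. It also negates $Z_1$. Thus $Z_1$ is symmetric under uniform keys.

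By Lemma 5, passing from uniform keys to keys of parity $1$ changes the joint law of the batches by at most $T2^{-r}\le\eta/4$ in total variation. So $\mathbb P(Z_1\le0)\ge1/2-\eta/4$ in our instance. By Lemma 3,
$$L_t(\gamma)\ge(\tfrac12-\tfrac\eta2)\Delta-4/T\ge(\tfrac12-\eta)\Delta.\qquad∎$$

*Proof of Corollary 1.* Take $g_j=3/4-j/20$ for $j=1,\dots,10$. We may assume $C\ge2/\eta$. The schedule $g$ is nonincreasing, and its average loss is at most
$$\eta\Delta+2\Delta(\eta+1/T)\le4\eta\Delta\le\eta H.$$

The intervals $(g_j-\eta,g_j+\eta)$ are disjoint and move to the left as $j$ grows. A nondecreasing schedule can therefore satisfy $|\gamma_t-g(t)|<\eta$ in at most one of the ten blocks of tasks. Removing that block and the tasks that are not late leaves at least $0.86T$ tasks. Each has expected loss at least $0.48\Delta$. The average loss is thus at least $0.41\Delta\ge H/1000$. ∎
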